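# Compacting cuts further: smaller formulations and a superquadratic lower bound for minimum cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a connected graph with $n$ vertices and $m$ edges, the classical linear formulation of minimum cut has $\Theta(nm)$ variables and constraints. That of Carr, Konjevod, Little, Natarajan and Parekh has $O(n^2)$ variables and $O(n^3)$ constraints. We give an exact formulation with $O(n^2)$ variables and $O(nm)$ constraints. We also give a random linear program of size $O(km\log^2 n)$, drawn without knowledge of the costs. It never underestimates the minimum cut, and for each fixed nonnegative cost vector it is exact with probability at least $1-2^{-k}$.

Finally, we prove that a program that is exact for all costs cannot always have near-linear size. For large $n$, every linear formulation of minimum cut in $K_n$ has more than $n^{2+\gamma}$ inequalities, where $\gamma=10^{-6}$. The same bound holds for the subtour elimination polytope.

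## 1 Introduction

The size of the smallest linear program expressing a problem is a measure of its complexity, and one for which unconditional lower bounds can be proved. Yannakakis [17] related this measure to nonnegative factorizations of matrices. His approach eventually gave superpolynomial bounds for the traveling salesman polytope [7] and the matching polytope [14].

Less is known about problems that do have small formulations. For spanning trees in $K_n$, Martin's formulation [11] has size $O(n^3)$, and for decades the only lower bound was the dimension. Pelleriti and Pokutta [13] recently proved a bound of $\Omega(n^2\log n)$, and then one of $\Omega(n^3/\log^7 n)$ (we quote the latter from [18]). The subtour elimination polytope is a section of the 1-tree polytope, so lower bounds pass from subtours to trees. We know of no reduction in the other direction.

### 1.1 Minimum cut

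The classical formulation of minimum cut [6, 15] takes a disjunction over $n-1$ choices of a sink, and has $\Theta(nm)$ variables and constraints. Carr et al. [4] used splitting-off to reduce the number of variables to $O(n^2)$. Their program has $\Theta(n^3)$ constraints however sparse the graph is. Symmetric relaxations were studied later in [3]. To our knowledge, no smaller exact formulation for general graphs and no superquadratic lower bound has been published.

### 1.2 Our results

We first strengthen the theorem of [4] to $O(n^2)$ variables and $O(nm)$ constraints (Theorem 5). Up to constant factors this is never larger than either earlier formulation. It has asymptotically fewer constraints than that of [4] whenever $m=o(n^2)$.

Nearly a factor of $n$ more can be saved, at every density, if a small probability of error is allowed. We give a random program of size $O(km\log^2 n)$ that is exact with probability at least $1-2^{-k}$ for each cost vector fixed in advance (Theorem 7).

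Most of the paper shows that this error cannot be removed. For large $n$, an exact formulation for $K_n$ needs more than $n^{2+\gamma}$ inequalities, with $\gamma=10^{-6}$ (Theorem 8). We assume nothing about symmetry, coefficients or the number of variables. The bound also holds for relaxations with any fixed integrality gap below 2.

For complete graphs we do not improve the exact upper bound $O(n^3)$, and a wide gap remains between the two exponents.

### 1.3 Preliminaries

Throughout, $G=(V,E)$ is simple and connected, with $V=\{1,\dots,n\}$, $n\ge2$ and $m=|E|$. A *shore* is a nonempty set $S\subseteq V\setminus\{1\}$, and $\delta(S)$ is its cut. We identify edge sets with their incidence vectors. For $c\ge0$, $con(c)$ is the least cost of a cut. The *cut dominant* consists of the vectors that dominate a convex combination of cuts.

A *formulation* of a polyhedron is a linear system whose solution set has that polyhedron as a linear image. As in [4], counts of *constraints* exclude nonnegativity constraints. Counts of *inequalities* include them.

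We use two known results. The first is stated in homogeneous form.

**Theorem 1** ([4], Theorem 5). *Let $W$ be an ordered set with least element 1 and $|W|\ge2$. Suppose $y,z\ge0$ satisfy $y_{ik}\ge z_k$ for $i<k$, and $y_{ik}+y_{jk}\ge y_{ij}+2z_k$ for $i<j<k$. Then $c\cdot y\ge con(c)\sum_{k\ne1}z_k$ for all costs $c\ge0$ on the complete graph on $W$.*

**Lemma 2** ([10], Exercise 6.51, applied repeatedly). *Let $v$ be a vertex of a $\lambda$-edge-connected Eulerian multigraph with at least three vertices. The edges at $v$ can be paired so that replacing each pair $uv,vw$ by $uw$ gives a $\lambda$-edge-connected Eulerian multigraph on the other vertices.*

## 2 Relaxations for the traveling salesman problem

The subtour elimination polytope $SEP(G)$ consists of the $x\in[0,1]^E$ with $x(\delta(v))=2$ for all vertices $v$ and $x(\delta(S))\ge2$ for all shores $S$. The later sections have the following consequences for it.

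**Theorem 3.**

(a) *$SEP(G)$ has a formulation with $O(n^2)$ constraints and $O(nm)$ variables.*

(b) *There is a random relaxation of $SEP(G)$ of size $O(m\log^3 n)$. If $SEP(G)\ne\emptyset$, then for each fixed linear objective the relaxation has the same optimum with probability at least $1-1/n$.*

(c) *For large $n$, every formulation of $SEP(K_n)$ has more than $n^{2+\gamma}$ inequalities.*

*Proof.* Following Martin [11], take the dual of a minimum cut program, treat the costs as variables, and require the dual objective to be at least 2. Applied to Theorem 5, this gives (a).

Applied to Theorem 7, it enforces $x(\delta(S))\ge2$ for exactly the isolated shores defined in Section 4. An optimum over $SEP(G)$ is certified by at most $m$ cut constraints. For $k=\lceil3\log_2 n\rceil$, all their shores are isolated with probability at least $1-1/n$. This gives (b).

Part (c) is a case of Theorem 8. □

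## 3 The exact formulation

Partition $V\setminus\{1\}$ into $O(n/\sqrt m)$ groups $V_g$, each of size at most $\lceil\sqrt m\rceil$. Put $W_g=V_g\cup\{1\}$. We impose the inequalities of [4] only within each $W_g$, and tie them to the edges of $G$ by potentials. The groups are combined by a disjunction in the manner of Balas [2]. All variables are nonnegative.

$(P(G))$ Minimize $c\cdot x$, where $x=\sum_g x^g$, subject to

$$\sum_{k\ge2}z_k=1 \tag{1}$$

$$p_{k,k}=0,\qquad |p_{k,u}-p_{k,v}|\le x^g_{uv}\qquad \forall g,\ k\in V_g,\ uv\in E \tag{2}$$

$$p_{k,i}\ge z_k\qquad \forall g,\ i<k\text{ in }W_g \tag{3}$$

$$p_{k,i}+p_{k,j}\ge p_{j,i}+2z_k\qquad \forall g,\ i<j<k\text{ in }W_g. \tag{4}$$

**Lemma 4.** *Every cut is the vector $x$ of a feasible solution.*

*Proof.* Let $k$ be the least vertex of the shore $S$, and let $k\in V_g$. Set $z_k=1$ and $x^g=\delta(S)$. For $j\in V_g$, let $p_{j,v}$ indicate whether $S$ separates $j$ from $v$. Set all other variables to zero.

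Constraints (1) and (2) are clear. Those of (3) and (4) that involve $z_k$ hold because all smaller vertices lie outside $S$. The rest are nonnegativity and triangle inequalities. □

**Theorem 5.** *$(P(G))$ is a formulation of the cut dominant with $O(n^2)$ variables and $O(nm)$ constraints.*

*Proof.* There are $O(n\sqrt m+n^2)=O(n^2)$ variables, and each $k$ accounts for $O(m)$ constraints.

The variables $x^g$ can be increased freely. By Lemma 4 it therefore suffices to show that $c\cdot x\ge con(c)$ for every feasible solution and every rational $c\ge0$. We may assume that $c$ is even and integral and that $con(c)>0$. View $c$ as an Eulerian multigraph.

Fix $g$ and eliminate the vertices outside $W_g$ by Lemma 2. This gives a multigraph $c'$ on $W_g$ with $con(c')\ge con(c)$, whose edges represent edge-disjoint trails of $c$. By (2), a trail between $i<j$ in $W_g$ has $x^g$-length at least $p_{j,i}$. Theorem 1 now gives

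$$c\cdot x^g\ \ge\ \sum_{i<j}c'_{ij}\,p_{j,i}\ \ge\ con(c)\sum_{k\in V_g}z_k .$$

Sum over $g$ and use (1). □

## 4 A random formulation of near-linear size

Let $\mathcal R$ be a family of vertex sets, each containing vertex 1. A shore $S$ is *isolated* if $|S\cap R|=1$ for some $R\in\mathcal R$.

The use of isolated shores and of logarithmically many bipartitions comes from the algorithms of Li and Panigrahi [9] and of Abboud, Krauthgamer and Trabelsi [1]. Those algorithms adapt to the costs. We obtain a fixed program by packing disjoint balls, as in the control zones of [8].

Give the vertices distinct labels $a_v\in\{\pm1\}^h$, where $h=\lceil\log_2 n\rceil$. For each $R$ use variables $x^R\in\mathbb R_+^E$, $p^R_v\in\mathbb R^h$ for $v\in V$, and $z^R_t\ge0$ for $t\in R$, with $z_1^R=0$.

$(P(G,\mathcal R))$ Minimize $c\cdot x$, where $x=\sum_R x^R$, subject to

$$\sum_{R}\sum_{t\in R}z^R_t=1,\qquad p^R_t=z^R_t a_t\quad(t\in R),\qquad \|p^R_u-p^R_v\|_\infty\le x^R_{uv}\quad(uv\in E).$$

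**Lemma 6.** *The feasible vectors $x$ are exactly those that dominate a convex combination of cuts of isolated shores.*

*Proof.* If $S\cap R=\{t\}$, take $z^R_t=1$, $x^R=\delta(S)$, and $p^R_v=a_t$ for $v\in S$. Set all other variables to zero.

Conversely, take a feasible solution, fix $R$ and drop the superscript. Measure distances with edge lengths $x^R$. Distinct labels have opposite signs in some coordinate, so $\mathrm{dist}(t,t')\ge z_t+z_{t'}$ for distinct $t,t'\in R$. Hence the functions

$$f_t(v)=\max\{0,\ z_t-\mathrm{dist}(t,v)\}$$

have disjoint supports. For $0\le\rho<z_t$, the set $\{f_t>\rho\}$ is an isolated shore.

Integrate the cuts of these shores over $\rho$ and sum over $t$. The load on an edge $uv$ is $\sum_t|f_t(u)-f_t(v)|$. If at most one $t$ contributes, the load is at most $x_{uv}$. Otherwise it equals

$$z_t+z_{t'}-\mathrm{dist}(t,u)-\mathrm{dist}(t',v)\le x_{uv}$$

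for some $t\ne t'$. The total weight of the cuts, over all $R$, is 1. □

We sample $\mathcal R$ as in [16]. For each $j=1,\dots,h+1$, take $4k$ independent sets. Each contains vertex 1, and contains every other vertex independently with probability $2^{-j}$.

**Theorem 7.** *The resulting program has $O(km\log^2 n)$ variables and constraints. Its optimum is at least $con(c)$ for all $c\ge0$. Each fixed shore is isolated with probability at least $1-2^{-k}$. Hence, for each fixed $c\ge0$, the optimum equals $con(c)$ with at least this probability.*

*Proof.* There are $O(k\log n)$ sets, and each contributes size $O(m\log n)$. Given $S$, choose $j$ with $\mu=2^{-j}|S|\in(1/4,1/2]$. A set of that level meets $S$ exactly once with probability at least $\mu(1-\mu)\ge3/16$, and $(13/16)^4<1/2$. Now apply Lemma 6. □

## 5 A superquadratic lower bound

**Theorem 8.** *Fix $1<\theta\le2$, let $\gamma=10^{-6}$, and let $n$ be large. Suppose a polyhedron in the edge space of $K_n$ satisfies one of the following.*

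(a) *It contains every cut, and $x(H)\ge\theta$ is valid for every Hamilton cycle $H$.*

(b) *It contains every Hamilton cycle, and $x(\delta(S))\ge\theta$ is valid for every shore $S$.*

*Then every formulation of it has more than $n^{2+\gamma}$ inequalities.*

The cut dominant satisfies (a) with $\theta=2$.

Suppose the theorem fails. We begin with the argument of [17]. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of a constant and the slacks of the formulation. Evaluate this at fixed lifts of the cuts in case (a), or of the cycles in case (b). In both cases we get $N\le n^{2+\gamma}+1$ nonnegative functions of $S$ whose cone contains $|H\cap\delta(S)|-\theta$ for every $H$.

Discard zero functions and scale the others to have maximum 1, so that all coefficients are at most $n$. Define each function to be 0 on the empty set, and then add $n^{-6}$ to it. Call the results *factors*. For every $H$ there is a $\theta_H=\theta-o(1)$ such that, on shores, $|H\cap\delta(S)|-\theta_H$ is a nonnegative combination of factors.

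For a contradiction it now suffices to find a cycle $H$ and a signed measure $\tilde{\mathbb E}$ on shores with

$$\tilde{\mathbb E}\,1=1+o(1),\qquad \tilde{\mathbb E}\,|H\cap\delta(S)|\le1+o(1),\qquad \tilde{\mathbb E}\,b\ge0\ \text{ for every factor }b. \tag{5}$$

The cycle will consist of *cells*, which are never cut, joined by long random paths. Each factor will depend noticeably on at most two vertices of these paths. This use of random restriction follows Chan, Lee, Raghavendra and Steurer [5].

The difficult factors are those that are large mainly when an edge of a path is cut. We show that a long path reduces their effect to a few conditions common to all edges. We then meet these conditions by tilting the measure and ordering the cells.

**Conventions.** Put

$$d=\lceil n^\gamma\rceil,\qquad T=d^{30},\qquad K=T^{30},\qquad \ell=K^{30}=n^{0.027+o(1)},\qquad \epsilon=K^{-3},\qquad r=400 .$$

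Let $D>r$ be a large constant, fixed in the proof of Lemma 9. We write $a\lesssim b$ for $a\le(\log n)^{O(1)}b$, and *whp* for "with probability $1-o(1)$".

A set $S$ is encoded by $s\in\{\pm1\}^V$, with $s_v=1$ for $v\in S$. For a function $f$ on a cube, $\|f\|$ is its $L^2$ norm under the uniform measure, $\hat f$ denotes its Fourier coefficients, and $f^{\le D}$ is its part of degree at most $D$. Put $\mathrm{Inf}_X(f)=\sum_{X'\supseteq X}\hat f(X')^2$. The Euclidean norm of a vector is $|\cdot|$.

We use hypercontractivity [12, Chapter 9]: $\|p\|_q\le q^{D/2}\|p\|$ for $q\ge2$ and $\deg p\le D$. Call a positive function *tame* if its maximum is at most $n^7$ times its minimum. Factors are tame. For tame $f$ and $\deg p\le D$, Hölder's inequality with $q=\log n$ gives

$$|\mathbb E[pf]|\lesssim\|p\|\,\mathbb Ef,\qquad\text{and hence}\qquad \|f^{\le D}\|\lesssim\mathbb Ef. \tag{6}$$

### 5.1 Stages and bins

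**Stages.** Let $U_1=V\setminus\{1\}$. Given $U_i$ and a tame function $b$, let $b_i$ be its restriction to subsets of $U_i$. Write $\beta_i=\mathbb Eb_i$ and $p_i=b_i^{\le D}$. For $w\in U_i$ put

$$\iota_i(w)=n^{-2}\sum_{\text{factors }b}\mathrm{Inf}_w(p_i)/\beta_i^2 .$$

By (6), $\sum_w\iota_i(w)\lesssim d$. Let $R_i$ consist of the $K$ vertices with largest $\iota_i$, and let $U_{i+1}=U_i\setminus R_i$. Then

$$\iota_i(w)\lesssim d/K\qquad(w\in U_{i+1}). \tag{7}$$

Do this for $i=1,\dots,T$ and put $U=U_{T+1}$, so that $|U|\ge n/2$. From now on every function $b$ is scaled so that $\mathbb E_i\beta_i^2=1$, with $i$ uniform. In particular $\beta_i\le\sqrt T$.

**Bins.** Let $R_{T+1}$ be a set of $K$ new labels, called *bins*. Give each $w\in U$ an independent uniform bin $h(w)$ and sign $\varepsilon_w$. Put $h(w)=w$ for $w\notin U$. Two vertices *collide* if they have the same bin.

Let $J_i=R_i\cup\dots\cup R_{T+1}$ and $J=J_1$. Write $a(j)=a$ for $j\in R_a$. A function $f$ on $\{\pm1\}^{U_i}$ induces a function $f^\circ$ of $\sigma\in\{\pm1\}^{J_i}$, by setting $s_w=\varepsilon_w\sigma_{h(w)}$ on $U$ and $s_w=\sigma_w$ on $U_i\setminus U$.

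**Lemma 9.** *For fixed $i$ and $f$, each of the following holds with probability at least $1-n^{-10}$.*

(a) *If all monomials of $f$ have degree at least $D-1$, then $\|(f^\circ)^{\le r}\|\le n^{-20}\|f\|$.*

(b) *If $\deg f\le D$, then $\|f^\circ\|\lesssim\|f\|$, and $\mathrm{Inf}_j(f^\circ)\lesssim\sum_{h(w)=j}\mathrm{Inf}_w(f)$ for all $j$.*

(c) *If $\deg f\le D$ and $\|f\|\lesssim1$, then either some colliding pair $X$ has $\mathrm{Inf}_X(f)>4/d$, or $|\mathbb Ef^\circ-\mathbb Ef|\lesssim d^{-1/2}$.*

**Descendants.** A collision can change the mean of a factor greatly, so we enlarge the family. A pair $X=\{w,w'\}\subseteq U$, with $w<w'$, is *heavy* for $b$ if $\mathrm{Inf}_X(p_i)>\beta_i^2/d$ for some $i$. Substituting $s_w$ or $-s_w$ for $s_{w'}$ then gives a *child* of $b$, which is again tame. By (6), $b$ has $\lesssim Td$ children.

A descendant of a factor is *live* if each pair substituted on the way to it collides and the sign used is $\varepsilon_w\varepsilon_{w'}$. Let $\mathcal B$ consist of the factors and their live descendants.

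**Tests.** Let $\Omega$ be the space of pairs $(i,\sigma)$, with $i\le T$ uniform and $\sigma\in\{\pm1\}^{J_i}$ uniform. A function $f$ on $\Omega$ is a list $(f_1,\dots,f_T)$, and $\|f_i\|\le\sqrt T\|f\|$. We regard $\beta=(\beta_i)$ as such a function. Let $\mathcal H\subseteq L^2(\Omega)$ consist of the functions of degree at most $r$ in $\sigma$.

For $j\in J$, let $\chi_j$ equal $\sigma_j$ in stages $i\le a(j)$, and 0 in later stages. Let $Q_j$ be the orthogonal projection onto the monomials that contain $\sigma_j$ and belong to stages $i<a(j)$.

For $b\in\mathcal B$, a set $Y\subseteq U$ with $|Y|\le2$, and $\alpha\in\{\pm1\}^Y$, define $B^\alpha$ on $\Omega$ by

$$B^\alpha_i=(b_i|_{s_Y=\alpha})^\circ .$$

We call $\alpha$ *split* if it has two unequal entries. A pair $e\subseteq U$ is *tied* to $b$ if $\mathbb E_i[\beta_i\hat b_i(e)]\le-1/2$. The list $\mathcal T_e$ of *tests* at $e$ contains $(B^\alpha)^{\le r}$ for each $b\in\mathcal B$ tied to $e$ and both split $\alpha$ on $e$.

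Choose the two ends of $e$ independently and uniformly from $U$, with no tests if they coincide. Define the operator $C=\mathbb E_e\sum_{t\in\mathcal T_e}tt^*$ on $\mathcal H$.

**Lemma 10.** *Whp the following hold, for all $b\in\mathcal B$, $Y$ and $\alpha$.*

(a) *$|\mathcal B|\le2N$, and $\mathcal B$ lies in a family of at most $n^3$ functions that does not depend on the bins and signs.*

(b) *$\|(B^\alpha)^{\le r}\|\lesssim1$.*

(c) *If every colliding heavy pair of $b$ meets $Y$, then $\langle\beta,B^\alpha\rangle=\mathbb E_i[\beta_i\,\mathbb E(b_i\mid s_Y=\alpha)]+o(1)$.*

(d) *$\mathbb E_e|\mathcal T_e|\lesssim d$, $\operatorname{tr}C\lesssim d$, and $\operatorname{tr}(Q_jC)\le T^{-24}$ for all $j$.*

### 5.2 Filtering and balancing

Fix bins and signs satisfying Lemma 10. The next lemma shares a function among random edges so that their tests see little more than a few fixed coordinates of it.

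**Lemma 11.** *There is a vector $\phi$ of $\lesssim d$ functions in $\mathcal H$ with $\|\phi\|^2\lesssim d$ and $\|Q_j\phi\|\le T^{-12}$ for all $j$. There are also linear maps $F_e$ on $\mathcal H$, with $\mathbb E_eF_e=I$ and $\|F_e\|\lesssim\sqrt d/\epsilon$, such that for all $g\in\mathcal H$,*

$$\mathbb E_e\sum_{t\in\mathcal T_e}|\langle F_eg,t\rangle|\ \lesssim\ \sqrt d\,\bigl(|\mathbb E[g\phi]|+\epsilon\|g\|\bigr).$$

Those coordinates are then dealt with by a signed density.

**Lemma 12.** *Let $\phi$ be as in Lemma 11. For each stage $i$, let $\mathcal F_i$ be a family of at most $n^7$ tame functions on that stage. There is a $\Theta\in\mathcal H$ of degree at most $r-2$ with the following properties.*

(a) *$\mathbb E\Theta=1+o(1)$, and $\|\Theta_i\|\le K$ for all $i$.*

(b) *$\mathbb E[\Theta_if]\ge\frac12\mathbb Ef$ for all $i$ and $f\in\mathcal F_i$.*

(c) *For each $a\le T+1$, the origin and the points $\mathbb E[\Theta\chi_j\phi]$, $j\in R_a$, lie on a tree of line segments. These trees have total length $\lesssim d^{-2}$.*

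Lemmas 9–12 are proved in Section 5.4.

### 5.3 The cycle and the signed measure

*Proof of Theorem 8.* The *cells* are $\{1\}$, the singletons of $R_1,\dots,R_T$, and the two halves into which the signs divide each bin. There are $k=(T+2)K+1$ cells, and whp every half-bin has more than $\ell^2$ vertices.

At $(i,\sigma)$, all vertices of a cell $c$ have the same value $s_c=\nu_c-\omega_c\in\{\pm1\}$, given by this table.

| cell $c$ | $\nu_c$ | $\omega_c$ |
|---|---|---|
| $\{1\}$ | $0$ | $1$ |
| $\{j\}$, with $j\in R_a$ and $a\le T$ | $\chi_j$ | $\mathbf 1[i>a]$ |
| a half of bin $j$ | $\pm\chi_j$ | $0$ |

A *profile* is a function $(1-\epsilon)((1-\mu)s_c+\mu s_{c'})$, where $c,c'$ are cells and $\mu\in[0,1]$ is a multiple of $1/(2\ell)$. A *weight* is a product of at most two functions $(1\pm\pi)/2$, with each $\pi$ a profile. There are fewer than $n$ weights, and their values lie in $[\epsilon^2/4,1]$. Apply Lemma 12 with $\mathcal F_i$ consisting of all products of a weight and a function $B_i^\alpha$.

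**The cycle.** Arrange the cells cyclically: first $\{1\}$, then $R_1,\dots,R_T$, then the half-bins. Within each group, follow a closed walk from the origin around the tree of Lemma 12(c). For the half-bins use that tree together with its negative.

For consecutive cells $c,c'$ put $g=\Theta(\nu_{c'}-\nu_c)$. Summing over consecutive cells,

$$\sum|\mathbb E[g\phi]|\lesssim d^{-2},\qquad \sum|\omega_c-\omega_{c'}|=2\ \text{ in every stage}. \tag{8}$$

Also $\|g\|\le2K$ and $\|F_eg\|\le K^5$.

Between each two consecutive cells insert a *connector*. This is a path $u_0,\dots,u_\ell$ of independent uniform vertices of $U$, with edges $e_1,\dots,e_\ell$. Let $Z$ be the set of all connector vertices. There are $L=k(\ell+1)\le\ell^{1.1}$ of them, and whp they are distinct. Remove them from their cells. Let $H$ traverse the cells and connectors in order.

For each connector put

$$\rho_{u_t}=\frac1\ell\sum_{t'\le t}(F_{e_{t'}}g-g).$$

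The summands have mean zero. Those of odd index are independent, and so are those of even index. By Doob's inequality, $\max_t\|\rho_{u_t}\|>K^{-8}$ has probability $O(K^{26}/\ell)$. Hence whp

$$\|\rho_u\|\le K^{-8}\qquad\text{for all }u\in Z. \tag{9}$$

For a connector edge $e$, define a function of the stage by

$$\kappa_e(i)=\max\,\beta_i\,|\langle F_eg,B^\alpha\rangle| .$$

The maximum is over $b\in\mathcal B$ tied to $e$ and split $\alpha$ on $e$, and is 0 if there is no such $b$. Then $\kappa_e\le K^6$ and $\mathbb E\kappa_e\le\sum_{t\in\mathcal T_e}|\langle F_eg,t\rangle|$. By Lemma 11, (8) and Markov's inequality, whp

$$\frac1\ell\sum_e\mathbb E\kappa_e=o(1). \tag{10}$$

**The measure.** Given $(i,\sigma)$ and $z\in\{\pm1\}^Z$, let $S$ have the value $s_c$ on each cell $c$ and the values $z$ on $Z$. It contains one half of each bin outside $Z$, so it is a shore.

For $u=u_t$ on the connector from $c$ to $c'$, let $\pi_u$ be the profile with $\mu=t/\ell$. For an edge $e$ of that connector put

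$$\zeta_e=\bigl(\Theta|\omega_c-\omega_{c'}|+\kappa_e+\epsilon\bigr)/\ell .$$

Define

$$\Xi_\emptyset=\Theta,\qquad \Xi_u=\Theta\pi_u+(1-\epsilon)\rho_u,\qquad 
\Xi_{uv}=\begin{cases}\Theta-\zeta_{uv}&\text{if }uv\text{ is a connector edge},\\ \Theta\pi_u\pi_v&\text{otherwise.}\end{cases}$$

These functions lie in $\mathcal H$ and have norm at most $2K$. With $z$ uniform and $z^X=\prod_{u\in X}z_u$, set

$$\tilde{\mathbb E}f=\mathbb E_{i,\sigma,z}\Bigl[f(S)\sum_{X\subseteq Z,\ |X|\le2}z^X\,\Xi_X(i,\sigma)\Bigr].$$

Then $\tilde{\mathbb E}1=\mathbb E\Theta=1+o(1)$. Consider the indicator that a given edge of $H$ is cut. Its value under $\tilde{\mathbb E}$ is:

- zero, for an edge inside a cell;
- $O(\epsilon)$ by (9), for each of the $2k$ edges joining a cell to a connector;
- $\frac12\mathbb E\zeta_e$, for a connector edge $e$.

By (8) and (10), these values sum to $1+o(1)$. It remains to prove the last part of (5).

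**Reduction to two vertices.** Call $w\in U$ *relevant* to $b$ if $\mathrm{Inf}_w(p_i)>\ell^{-10}\beta_i^2$ for some $i$. By (6) there are $\lesssim T\ell^{10}$ relevant vertices. Let $Y=Y(b)$ consist of those in $Z$. The probability that some $b\in\mathcal B$ has $|Y|\ge3$ is

$$\lesssim N(LT\ell^{10}/n)^3\le\ell^{34}/n=n^{-0.082+o(1)} .$$

So we may assume that $|Y|\le2$ for all $b\in\mathcal B$.

Put $\Xi^\alpha=2^{-|Y|}\sum_{X\subseteq Y}\alpha^X\Xi_X$. Then

$$\tilde{\mathbb E}b-\sum_\alpha\langle\Xi^\alpha,B^\alpha\rangle=\sum_{X\subseteq Z,\ |X|\le2}\langle\Xi_X,f_X^\circ\rangle,$$

where in stage $i$

$$f_X=\mathbb E_{s_Z}[s^Xb_i]-\mathbf 1[X\subseteq Y]\,\mathbb E_{s_Y}[s^Xb_i].$$

Only monomials of $b_i$ that meet $Z\setminus Y$ contribute to $f_X$. Those of $p_i$ contribute a function of norm at most $\sqrt L\,\ell^{-5}\beta_i$. The others contribute a function of norm at most $n^7\beta_i$ whose monomials have degree at least $D-1$.

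The set $Z$ is independent of the bins and signs. We may therefore apply Lemma 9(a,b) to these functions, for all members with $|Y|\le2$ of the family in Lemma 10(a). Whp, for all $b\in\mathcal B$,

$$\Bigl|\tilde{\mathbb E}b-\sum_\alpha\langle\Xi^\alpha,B^\alpha\rangle\Bigr|\lesssim KL^{5/2}\ell^{-5}\le\ell^{-2.2}. \tag{11}$$

Fix an outcome for which all the events above hold.

**Nonnegativity.** Start with any factor. As long as it has a colliding heavy pair disjoint from $Z$, pass to the corresponding live child. Up to scaling, this does not change its values on the support of $\tilde{\mathbb E}$.

We arrive at some $b\in\mathcal B$ whose colliding heavy pairs all meet $Z$. The vertices of a heavy pair are relevant, so these pairs meet $Y$ and Lemma 10(c) applies. By (11), it is enough to prove

$$\sum_\alpha\langle\Xi^\alpha,B^\alpha\rangle\ge\ell^{-2}. \tag{12}$$

Call $\alpha$ *ordinary* unless $Y$ is a connector edge and $\alpha$ is split. For ordinary $\alpha$, the function $\Xi^\alpha$ is $\Theta$ times a weight, plus an error of norm at most $K^{-7}$ in every stage. Lemma 12(b) and (6) give

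$$\langle\Xi^\alpha,B^\alpha\rangle\ge\frac{\epsilon^2}{10}\,\mathbb EB^\alpha\ge\frac{\epsilon^2}{10\sqrt T}\,\langle\beta,B^\alpha\rangle. \tag{13}$$

For split $\alpha$ on a connector edge $e$, the definitions give

$$4\ell\,\Xi^\alpha=\Theta\bigl(|\omega_c-\omega_{c'}|\pm(1-\epsilon)(\omega_c-\omega_{c'})\bigr)+\kappa_e+\epsilon\pm(1-\epsilon)F_eg .$$

The first term is $\Theta$ times a nonnegative function of the stage. By Lemma 12(b),

$$4\ell\,\langle\Xi^\alpha,B^\alpha\rangle\ge\langle\kappa_e+\epsilon,B^\alpha\rangle-|\langle F_eg,B^\alpha\rangle|. \tag{14}$$

*Case 1: $Y$ is not a connector edge.* Lemma 10(c) gives $\sum_\alpha\langle\beta,B^\alpha\rangle\ge1-o(1)$. So (13) implies (12).

*Case 2: $Y=e$ is a connector edge not tied to $b$.* The sum of $\langle\beta,B^\alpha\rangle$ over the two ordinary $\alpha$ is

$$2+2\mathbb E_i[\beta_i\hat b_i(e)]+o(1)\ge1-o(1).$$

By (13) these terms contribute at least $K^{-7}$. By (14) and Lemma 10(b), the split terms contribute at least $-K^6/\ell$. This proves (12).

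*Case 3: $Y=e$ is a connector edge tied to $b$.* The sum of $\langle\beta,B^\alpha\rangle$ over the two split $\alpha$ is at least $3-o(1)$. By the definition of $\kappa_e$, the two terms $\langle\kappa_e,B^\alpha\rangle$ together exceed or equal the two subtracted terms in (14). The split terms therefore contribute at least $\epsilon/(2\ell\sqrt T)\ge\ell^{-2}$. The ordinary terms are nonnegative.

Thus (5) holds, which is the required contradiction. □

### 5.4 Proofs

*Proof of Lemma 9.* (a) After averaging over the signs, the images of distinct monomials are orthogonal. It therefore suffices, by Markov's inequality, to show that each monomial of $f$ has an image of degree at most $r$ with probability at most $n^{-50}$.

For this to happen, the monomial must contain at least $t=D-1-r$ vertices of $U$. Assign their bins one at a time, and count the bins hit an odd number of times. If the final count is at most $r$, then during the last $t$ steps it stays at most $D$ and decreases at least $(t-r)/2$ times. This has probability at most $2^t(D/K)^{(t-r)/2}$, which is below $n^{-50}$ for a large constant $D$.

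(b) Fix the bins. When the signs and $\sigma$ are uniform, so is $s$. Hence

$$\mathbb E_\varepsilon\|f^\circ\|^q\le\|f\|_q^q\le(q^{D/2}\|f\|)^q .$$

Apply Markov's inequality with $q=\lceil20\log n\rceil$. For the influences, do the same for the part of $f$ whose image contains $\sigma_j$.

(c) A nonconstant monomial with constant image contains a colliding pair. Applying the argument of (b) to the part of $f$ formed by these monomials gives

$$|\mathbb Ef^\circ-\mathbb Ef|^2\lesssim\sum_{X\text{ colliding}}\mathrm{Inf}_X(f).$$

Let $W$ be the part of this sum with $\mathrm{Inf}_X(f)\le4/d$. Expand $\mathbb EW^q$, choosing one pair at a time. A pair containing a new vertex collides with conditional probability $1/K$, and at most $2q^2$ pairs contain no new vertex. Thus

$$\mathbb EW^q\le\bigl(D^2\|f\|^2/K+8q^2/d\bigr)^q .$$

Markov's inequality gives $W\lesssim1/d$ with the required probability. □

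*Proof of Lemma 10.* (a) Each function has at most $T^{3/2}=K^{1/20}$ children. A substituted variable never reappears, so the pairs leading to a descendant form a forest. A descendant of depth $t$ is therefore live with probability $(2K)^{-t}$.

By Markov's inequality, whp there are at most $NT^2/K$ live proper descendants, and none of depth $\lceil4\log n/\log K\rceil$. There are at most $n^3$ descendants up to that depth, live or not.

(b), (c) For every member of that family and all $i,Y,\alpha$, apply Lemma 9(a) to $(b_i-p_i)|_{s_Y=\alpha}$, and Lemma 9(b,c) to $p_i|_{s_Y=\alpha}/\beta_i$. There are fewer than $n^7$ applications. Fixing two variables multiplies squared norms and influences by at most 4, and pairs meeting $Y$ get influence zero. Both claims now follow from (6) and $\mathbb E_i\beta_i^2=1$.

(d) By (6), the vector $(\mathbb E_i[\beta_i\hat b_i(e)])_e$ has norm $\lesssim1$. So each $b$ is tied to $\lesssim1$ pairs. With (a) and (b), this gives the first two bounds.

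Proper descendants contribute $\lesssim dT^2/K$ to $\operatorname{tr}C$. By the same applications of Lemma 9 and $\beta_i^2\le T$, the contribution of the factors to $\operatorname{tr}(Q_jC)$ is

$$\lesssim\ n^{-20}+T\max_{i<a(j)}\sum_{h(w)=j}\iota_i(w).$$

Whp every inner sum is $\lesssim d/K$, by (7) and, when $j$ is a bin, Chernoff's bound. Hence $\operatorname{tr}(Q_jC)\lesssim dT^{-28}$. □

*Proof of Lemma 11.* Let $P_e$ be the orthogonal projection onto the span of $\mathcal T_e$, and let $\bar P=\mathbb E_eP_e$. Let $W$ be spanned by the eigenvectors of $\bar P$ with eigenvalue above $1/2$. Then $\dim W\le2\operatorname{tr}\bar P\lesssim d$. On $W^\perp$, the map $I-\bar P$ has an inverse of norm at most 2.

Let $A=C^{1/2}+\epsilon I$, and let $P$ be the orthogonal projection onto $A^{-1}W$. Given $g$, put $g'=A^{-1}PAg$. Then $g-g'\perp W$, so we may define

$$F_eg=g'+(I-P_e)(I-\bar P)^{-1}(g-g').$$

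Clearly $\mathbb E_eF_e=I$ and $\|F_e\|\lesssim\sqrt d/\epsilon$. For $t\in\mathcal T_e$ we have $\langle F_eg,t\rangle=\langle g',t\rangle$. By Cauchy–Schwarz,

$$\mathbb E_e\sum_t|\langle g',t\rangle|\lesssim\sqrt d\,\|C^{1/2}g'\|\le\sqrt d\,\|PAg\|\le\sqrt d\,\bigl(\|PC^{1/2}g\|+\epsilon\|g\|\bigr).$$

Let $\phi$ list the images under $C^{1/2}$ of an orthonormal basis of $A^{-1}W$. Then $|\mathbb E[g\phi]|=\|PC^{1/2}g\|$. Since $C^{1/2}PC^{1/2}\preceq C$, the bounds on $\phi$ follow from Lemma 10(d). □

*Proof of Lemma 12.* Replace each coordinate of $\phi$ by its $r+1$ homogeneous parts. This preserves the hypotheses and loses only a constant factor in (c). Let $M\lesssim d$ be the new number of coordinates. Add the constant function to each $\mathcal F_i$.

*Normalization.* For $1/n\le\eta\le1$ put

$$\Sigma_i=\tfrac1T\,\mathbb E[\phi_i\phi_i^{\mathsf T}],\qquad A_a=\eta^2I+\sum_{i\le\min(a,T)}\Sigma_i,\qquad \lambda_i=\operatorname{tr}(A_i^{-1}\Sigma_i).$$

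These matrices do not mix coordinates of different degrees. The standard bound $\lambda_i\le\log\det A_i-\log\det A_{i-1}$ gives $\sum_i\lambda_i\lesssim d$.

For $\xi\in(\mathbb R^M)^J$ define a function on $\Omega$ by

$$\Gamma\xi=\sum_j\chi_j\,\xi_j^{\mathsf T}A_{a(j)}^{-1/2}\phi .$$

Then $\mathbb E[\Theta\chi_j\phi]=A_{a(j)}^{1/2}(\Gamma^*\Theta)_j$. Unprimed symbols will refer to $\eta=K^{-2}$, and primed symbols to $\eta'=T^{-6}$.

For $j\in J_i$ we have $A_{a(j)}\succeq A_i$. Bessel's inequality and hypercontractivity give, for $f$ of degree at most $r+1$ on stage $i$,

$$\sum_{j\in J_i}\bigl|\mathbb E[f\sigma_jA_{a(j)}^{-1/2}\phi_i]\bigr|^2\le\mathbb E\bigl[f^2\,|A_i^{-1/2}\phi_i|^2\bigr]\lesssim T\lambda_i\|f\|^2. \tag{15}$$

By duality,

$$\|(\Gamma\xi)_i\|\lesssim\sqrt{T\lambda_i}\,|\xi|. \tag{16}$$

The same reasoning, applied to the Fourier coefficients of degree two of $\phi_i\phi_i^{\mathsf T}$, gives

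$$\sum_{j\ne j'\in J_i}\Bigl\|\tfrac1TA_{a(j)}^{-1/2}\,\mathbb E[\sigma_j\sigma_{j'}\phi_i\phi_i^{\mathsf T}]\,A_{a(j')}'^{\,-1/2}\Bigr\|_F^2\lesssim\lambda_i\lambda_i', \tag{17}$$

where $\|\cdot\|_F$ is the Frobenius norm. This also holds with the primes removed. Consequently

$$\Gamma^*\Gamma=I-\Delta+\Lambda,\qquad \|\Lambda\|_F\lesssim d, \tag{18}$$

where $\Delta$ is block diagonal with blocks $\eta^2A_{a(j)}^{-1}$. In particular $\|\Gamma\|\lesssim\sqrt d$.

*Step 1: cancelling the last stage of each variable.* For $j\in R_a$ with $a\le T$, let $o_j=\frac1T\mathbb E[\sigma_j\phi_a]$. For a bin $j$ let $o_j=0$. Put

$$\xi_j=-A_{a(j)}'^{\,-1/2}o_j,\qquad \psi=\Gamma'\xi .$$

By (15) and (16), $|\xi|^2\lesssim d/T$ and $\|\psi_i\|\lesssim\sqrt{d\lambda_i'}$.

By (6) there are numbers $0\le\tau_i\lesssim\sqrt{d\lambda_i'}$ with $\mathbb E[(\tau_i+\psi_i)f]\ge0$ for all tame $f$. Start with $\Theta=1+\tau+\psi$. This function has degree at most 2. It satisfies $\|\Theta-1\|=o(1)$, and $\mathbb E[\Theta_if]\ge\mathbb Ef$ for tame $f$.

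In $\mathbb E[\Theta\chi_j\phi]$, the $j$th summand of $\psi$ contributes $-o_j$, plus a vector of length at most $\eta'$. This cancels the contribution of the constant 1 in stage $a(j)$. The remaining contributions are of two kinds.

- Stage $a(j)$ contributes through $\tau$ and the other summands of $\psi$. Write this contribution as $A_{a(j)}^{1/2}u_j$, with $u_j=0$ for bins. By (15) and (17), the restriction of $u$ to $R_a$ has norm $\lesssim\sqrt{\lambda_a\lambda_a'd/T}$.
- Earlier stages contribute $O(T^{-12})$ through $1+\tau$. In such a stage, the part of $\phi_i\phi_i^{\mathsf T}$ containing $\sigma_j$ has norm $\lesssim\|\phi_i\|\,\|(Q_j\phi)_i\|$, by hypercontractivity. So the other summands of $\psi$ contribute $\lesssim\sqrt d\,T^{-12}|\xi|/\eta'\lesssim T^{-6}$.

Thus $\Gamma^*\Theta=u+v$, where

$$\sum_a|u_{R_a}|\lesssim d^{3/2}T^{-1/2},\qquad |A_{a(j)}^{1/2}v_j|\lesssim T^{-6},\qquad |v|\lesssim\sqrt d .$$

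*Step 2: rounding.* We will write $\Gamma^*\Theta$ as a sum of vectors that take few values on each $R_a$, together with entries that we *set aside*. The *cost* of setting aside an entry $y_j$ is $|A_{a(j)}^{1/2}y_j|$, which is $\lesssim\sqrt d\,|y_j|$.

Set aside the entries $v_j$ longer than $T^{-2}$. There are $\lesssim dT^4$ of them, so they cost $\lesssim dT^{-2}$. Set aside also the entries $u_j$ longer than $T^{-3/4}$. They cost $\lesssim\sqrt d\,|u|^2T^{3/4}\lesssim d^{-4}$. The remainder $w$ satisfies

$$\max_j|w_j|\le2T^{-3/4},\qquad \sum_a\max_{j\in R_a}|w_j|\le T^{-1/3}.$$

A *round* proceeds as follows. Let $\mu_a=\sqrt M\max_{j\in R_a}|w_j|$, which bounds the $\ell_1$ norms of these $w_j$. Independently for each $j\in R_a$, choose a random vector $\bar w_j$ with mean $w_j$. It is either 0 or $\pm\mu_a$ times a coordinate vector in the support of $w_j$. Put $\xi=\bar w-w$ and add $\Gamma\xi$ to $\Theta$.

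By (18), the summand $w$ of $\Gamma^*\Theta$ becomes $\bar w-\Delta\xi+\Lambda\xi$. Set aside $-\Delta\xi$, at cost at most $\eta|J|\le1/T$. The new remainder is $\Lambda\xi$. By independence,

$$\mathbb E|\Lambda\xi|^2\le\|\Lambda\|_F^2\max_a\mu_a^2 .$$

So $|\Lambda\xi|\lesssim d^{3/2}\max_j|w_j|$ with probability at least $1/2$.

For $f\in\mathcal F_i$, the linear form $\xi\mapsto\mathbb E[f(\Gamma\xi)_i]$ has norm $\lesssim\sqrt{Td}\,\mathbb Ef$, by (6) and (16). In every round we will have $|\xi_j|\lesssim\sqrt d\,T^{-3/4}$. Hoeffding's inequality then shows that whp, for all $i$ and $f$,

$$|\mathbb E[f(\Gamma\xi)_i]|\lesssim dT^{-1/4}\,\mathbb Ef. \tag{19}$$

Fix an outcome of the round with both properties.

We claim that before round $t\ge2$ the remainder has norm at most $\varrho_t=T^{-1/2-(t-1)/6}$. The first round gives this for $t=2$, because $T^{1/12}=d^{5/2}$. Before each later round, set aside the entries longer than $\varrho_tT^{-1/4}$, at cost $\lesssim\sqrt d\,\varrho_tT^{1/4}$. The round then produces a remainder of norm at most $\varrho_{t+1}$. By Cauchy–Schwarz, it has $\sum_a\mu_a\lesssim\sqrt d\,T^{-(t-1)/6}$.

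After 180 rounds the remainder has norm at most $1/K$. Set it all aside, at cost at most $1/T$.

*Conclusion.* In round $t$, the vector $\xi$ uses only coordinates of $\phi$ of degree at most $2t+1$. Hence $\deg\Theta\le362\le r-2$. Part (b) and the estimate of $\mathbb E\Theta$ follow from Step 1 and (19). By (16), $\|\Theta_i\|\lesssim\sqrt{Td|J|}$, so $\|\Theta_i\|\le K$.

For (c), note that the sum of the first $t$ rounded vectors takes at most $(2M+1)^t$ values on each $R_a$. Join each such value to a value from the previous round that gave rise to it, starting from the origin. Over all $a$, the segments from round 1 have total length $\lesssim d^{3/2}T^{-1/3}$. Those from round $t\ge2$ have total length

$$\lesssim d^{\,t+1/2}\,T^{-(t-1)/6}\le d^{-5/2}.$$

Map the tree for $R_a$ by $A_a^{1/2}$, which multiplies lengths by $\lesssim\sqrt d$. Attach each point $\mathbb E[\Theta\chi_j\phi]$ by one more segment, whose length is at most the cost set aside at $j$. The total length is $\lesssim d^{-2}$. □

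## 6 Concluding remarks and open questions

On $K_n$, a random program of size $O(n^2\log^3 n)$ is exact for any one cost vector with high probability, while exactness for all cost vectors requires polynomially larger size. We have not tried to optimize $\gamma$. The proof needs far more bins than tests per edge, and far longer connectors still, so tuning its constants will not bring the exponent near 3.

Is the $O(n^3)$ bound of [4] optimal for complete graphs? Our signed measure only rules out integrality gaps below 2. Can some larger constant gap be achieved with $n^{2+o(1)}$ inequalities?

## References

[1] A. Abboud, R. Krauthgamer, and O. Trabelsi. Subcubic algorithms for Gomory–Hu tree in unweighted graphs. In *Proc. 53rd STOC*, 2021.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[3] R. D. Carr, J. Iglesias, G. Lancia, and B. Moseley. Symmetric linear programming formulations for minimum cut with applications to TSP. arXiv:2005.11912, 2020.

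[4] R. D. Carr, G. Konjevod, G. Little, V. Natarajan, and O. Parekh. Compacting cuts: a new linear formulation for minimum cut. *ACM Trans. Algorithms*, 5(3), Article 27, 2009.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[6] M. Conforti, G. Rinaldi, and L. Wolsey. On the cut polyhedron. *Discrete Math.*, 277:279–285, 2004.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[8] M. Jünger and W. R. Pulleyblank. Geometric duality and combinatorial optimization. In *Jahrbuch Überblicke Mathematik*. Vieweg, 1993.

[9] J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *Proc. 61st FOCS*, 2020.

[10] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

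[11] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Res. Letters*, 10:119–128, 1991.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] N. Pelleriti and S. Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026. An earlier version has "superquadratic" in place of "near-cubic" in the title.

[14] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[15] A. Tamir. Polynomial formulations of min-cut problems. Manuscript, 1994.

[16] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3):441–466, 1991.

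[18] Near-optimal extended formulations for regular matroids. arXiv:2612.23855, 2026.
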